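# Exact Memorization in Herding with Hidden Variables

Claude

*Autonomous unpublished manuscript*

## Abstract

Herding with hidden variables produces pseudo-samples, together with "rates" that can drive the dynamics after the data have been discarded. We ask how much of the training set they retain. For a wide, randomly initialized restricted Boltzmann machine with a small stepsize, they retain all of it. For every binary dataset, polynomially many hidden units make herding enter a cycle consisting only of training cases, each occurring equally often. Herding driven by the rates alone does the same from every initial condition. With a polynomially small stepsize, only polynomially many samples in the entire infinite run are new, even for the tractable version of herding. At infinite width the training distribution is the only possible limit, whatever the stepsize.

## 1 Introduction

Herding [16] replaces parameter estimation by a deterministic dynamics on the weights of a random field. In a fully observed model one knows in advance which statistics of the data the pseudo-samples will inherit. With hidden variables [17] this is no longer so. Feature averages over data and samples still agree to order $1/T$ [11, 2], but they involve hidden states imputed by the dynamics itself. As Welling notes, they would also agree if the hidden units did nothing. The same uncertainty affects the *rates* of [17, Section 9]. These are time averages of the data term, proposed as summary statistics from which to run herding without the data.

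This paper asks what the rates and the pseudo-samples remember. We consider the model used in the experiments of [17], a restricted Boltzmann machine (RBM) with $D$ visible and $K$ hidden units. Let it have stepsize $\eta$ and independent $\mathcal N(0,\sigma^2)$ initial weights. For an arbitrary set of $N$ training cases we prove the following, the first two statements with high probability.

1. If $K\gtrsim N^3D^5\log^3D$ and $\eta$ is small enough, herding ends in a cycle containing only the training cases, each equally often. Every distribution with the learned rates as its moments has the training distribution as its visible marginal (Proposition 1).
2. At a larger polynomial width, $\eta=\sigma/\sqrt K$ is small enough. Only $O(N^2D)$ samples ever fall outside the training set, and the rates determine the data at every iteration. This also holds for the tractable herding of [17, Section 7] (Proposition 2).
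3. At infinite width and any stepsize, the sample frequencies cannot converge to anything but the training distribution (Proposition 3).
4. For most datasets, rates can determine the data only if $K\gtrsim N/D$ (Proposition 4).

The second result builds on the linearization of wide networks [12, 9, 5], which here leads to kernel herding [3]. Kernel descriptions of adversarial training appear in [10, 18], and [18] obtains long-run memorization in a simplified model. Herding poses an additional difficulty. Its gradients need not decay, so its path has infinite length and linearization errors could accumulate forever. We control them using the piecewise linear geometry of the dynamics. The third result uses no linearization. It adapts the escape argument of Chizat and Bach [4] to a constant stepsize.

The closest results on the rates come from the study of reconstruction attacks. Wang, Lee and Lei [15] efficiently approximate a small, linearly independent batch from one gradient. Loo et al. [13] identify a whole training set from the change in the weights of an infinitely wide network. Both use knowledge of the weights. Our identification is exact at finite width, holds for every binary dataset, and uses neither the initial nor the final weights, although we do not claim that it is efficient. Geometrically, we show that herding places the rates on a face of the marginal polytope, the mechanism behind nonnegative sparse recovery [8]. The sets an RBM can represent with suitably chosen weights are studied in [14].

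## 2 Herding and Its Rates

All units take values $\pm1$. Put $d=D+1$ and represent a visible configuration $\xi$ by the unit vector $x=(1,\xi)/\sqrt d$. Let $\mathcal X$ be the set of these vectors. The data are distinct points $x_1,\dots,x_N\in\mathcal X$, and $p$ is the uniform distribution on them. All other points are called *new*.

The features are $g(x,z)=(x,z_1x,\dots,z_Kx)$, and the weights are $w=(b,u_1,\dots,u_K)$, with each block in $\mathbb R^d$. We write $|\cdot|$ for the Euclidean norm of a block and $\operatorname{avg}_k$ for $\frac1K\sum_{k=1}^K$. On weight space we use the inner product $\langle w,w'\rangle=b\cdot b'/K+\operatorname{avg}_k u_k\cdot u_k'$ and its norm $\|\cdot\|$. The score of a visible state and the Tipi function of [17] are

$$S_w(x)=\max_z\langle w,g(x,z)\rangle=\frac{b\cdot x}{K}+\operatorname{avg}_k|u_k\cdot x|,\qquad \ell_0(w)=\mathbb E_pS_w-\max_xS_w(x).\tag{1}$$

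At iteration $t$, herding selects a visible sample $y_t$ and updates

$$u_k^t=u_k^{t-1}+\theta\sum_x(p-\delta_{y_t})(x)\operatorname{sgn}(u_k^{t-1}\cdot x)\,x,\qquad b^t=b^{t-1}+\theta(\mathbb E_px-y_t),\tag{2}$$

where $\operatorname{sgn}0=1$. Each block moves by at most $2\theta$. Equivalently, $w^t=w^{t-1}+\theta(\bar g_t-g(s_t))$. Here $s_t$ is $y_t$ with its optimal hidden state, and $\bar g_t$ averages $g$ over the data with their optimal hidden states. In these coordinates the setting of the introduction has standard normal $w^0$ and $\theta=\eta\sqrt d/\sigma$.

*Idealized herding* takes $y_t$ to maximize $S_{w^{t-1}}$, breaking ties in a fixed order. We call a run *safe* if

$$S_{w^{t-1}}(y_t)\ge\max_nS_{w^{t-1}}(x_n)\quad\text{for all }t.\tag{3}$$

This includes idealized herding and the tractable algorithm of [17], which optimizes locally from the best data-case. In a safe run, $\langle w^{t-1},\bar g_t-g(s_t)\rangle\le0$.

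The rates are $r_T=\frac1T\sum_{t\le T}\bar g_t$. *Decoupled herding* with a vector $r$ is idealized herding with $\bar g_t$ replaced by $r$. It has no access to the data.

We say that a vector $r$ in the convex hull of the features **stores the data** if every distribution $Q(x,z)$ with $\mathbb E_Qg=r$ has visible marginal $p$. A run **replays the data** if its samples are eventually periodic and a period contains only data points, each equally often.

We use the perceptron cycling theorem [1], which was brought to herding in [11]. For every finite set $V$ of vectors there is a number $M$ such that any finite or infinite sequence with

$$w^t-w^{t-1}\in\theta V,\qquad\langle w^{t-1},w^t-w^{t-1}\rangle\le0$$

satisfies $\|w^t\|\le\|w^0\|+\theta M$.

**Lemma 1:** Idealized herding is eventually periodic, so $r_\infty=\lim r_T$ exists. If $r_\infty$ stores the data, the run replays them. If this $r_\infty$, or any $r_T$ of a safe run, stores the data, then decoupled herding with that vector replays them from every initial condition and with every stepsize.

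**Proof:** The cycling theorem bounds the weights. The increments range over finitely many vectors in $(\theta/\sqrt d)\mathbb Q^{(K+1)d}$, so the weights lie in a translate of a lattice. They therefore take finitely many values and enter a cycle. The increments over a period sum to zero, so the empirical distribution of $s_t$ over that period has feature mean $r_\infty$. This proves the first two claims. The same argument applies to decoupled herding, because $\sqrt d\,r$ is rational and $\langle w,r\rangle\le\max_s\langle w,g(s)\rangle$. ∎

## 3 Random Hidden Units

Fix a failure probability $\delta\in(0,1)$. The positive constants $c,C,C_0$ depend at most on $\delta$, and $c,C$ may change between occurrences.

A *discrepancy* is a signed measure $\nu$ on $\mathcal X$ with total mass zero that is nonpositive at new points. An example is $p-\mu$ for any distribution $\mu$. The positive part of $\nu$ has at most $N$ atoms, so

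$$\|\nu\|_1\le2\sqrt N\,\|\nu\|_2.\tag{4}$$

Define $F_\nu(u)=\sum_x\nu(x)|u\cdot x|$. This function is positively homogeneous and $\|\nu\|_1$-Lipschitz. For standard normal $u$, define matrices indexed by $\mathcal X$:

$$G_0(x,y)=\mathbb E\,|u\cdot x||u\cdot y|,\qquad G_1(x,y)=\mathbb E\operatorname{sgn}(u\cdot x)\operatorname{sgn}(u\cdot y)\,x\cdot y.$$

Although these matrices have $2^D$ rows, their least eigenvalues are only polynomially small.

**Lemma 2:** With $\kappa=c(d\log d)^{-1/2}\le1$, we have $G_1\succeq\kappa I$ and $G_0\succeq\kappa^3I$.

**Proof:** Write $q=x\cdot y$ and $\arcsin q=\sum_{j\ge1}a_jq^{2j-1}$, where $a_j\ge cj^{-3/2}$. The standard Gaussian identities (see [6]) give

$$G_1=\frac2\pi\sum_{j\ge1}a_jq^{2j},\qquad G_0=\frac2\pi\left(\sqrt{1-q^2}+q\arcsin q\right)=\frac2\pi\Big(1+\sum_{j\ge1}\frac{a_j}{2j}q^{2j}\Big).$$

Each matrix $[(x\cdot y)^{2j}]$ is positive semidefinite with unit diagonal. If $y\ne x$, one of $\pm y$ differs from $x$ in $i$ coordinates with $1\le i\le d/2$, and $|x\cdot y|=1-2i/d$. The off-diagonal entries of a row therefore sum to at most

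$$\sum_{i\ge1}\binom di e^{-4ij/d}=(1+e^{-4j/d})^d-1.$$

For $j\ge\frac d4\log(4d)$ this is less than $1/2$, so the matrix dominates $I/2$. Summing over these $j$ proves both bounds. ∎

Suppose $K\ge d$, and put

$$\epsilon=C_0\sqrt{d/K},\qquad R=C_0\sqrt{d+\log K},\qquad\lambda=\sqrt{\kappa^3/2}.$$

For large enough $C_0\ge1$, Gaussian concentration, Bernstein's inequality and a union bound give the following with probability at least $1-\delta/2$.

**E1.** Every block of $w^0$ has norm at most $R$.

**E2.** For all $x,y\in\mathcal X$, the averages over $k$ of $|u_k^0\cdot x|$, of $|u_k^0\cdot x||u_k^0\cdot y|$, and of $\operatorname{sgn}(u_k^0\cdot x)\operatorname{sgn}(u_k^0\cdot y)\,x\cdot y$ are within $\epsilon$ of their expectations.

Since $R/K\le\epsilon$, these imply

$$\big|S_{w^0}(x)-\sqrt{2/\pi}\big|\le2\epsilon\quad\text{for all }x.\tag{5}$$

The widths in Propositions 1 and 2 satisfy $8N\epsilon\le\kappa^3$. By Lemma 2 and Eqn. 4, every discrepancy then satisfies

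$$\operatorname{avg}_kF_\nu(u_k^0)^2\ge\kappa^3\|\nu\|_2^2-\epsilon\|\nu\|_1^2\ge\lambda^2\|\nu\|_2^2.\tag{6}$$

## 4 Replay

The recurrence argument of [17] assumes that the Tipi function vanishes only at the origin. For an RBM it has many other zeros. We show that herding finds one close to $w^0$ and stays near it forever.

We first describe the small-step limit of one hidden unit. Take a sequence of runs of Eqn. 2 with stepsizes $h_j\to0$, bounded starting points and arbitrary samples. By the Arzelà–Ascoli theorem, along a subsequence the functions

$$\tau\mapsto u^{\lfloor\tau/h_j\rfloor},\qquad\tau\mapsto h_j\sum_{t\le\tau/h_j}(p-\delta_{y_t})$$

converge locally uniformly to Lipschitz functions $u(\tau)$ and $m(\tau)$. For almost every $\tau$ we have $\dot m=\nu_\tau=p-\mu_\tau$, with $\mu_\tau$ a distribution. Let $\Pi_u$ be the projection onto the orthogonal complement of $\{x\in\mathcal X:u\cdot x=0\}$. The next lemma is a piecewise linear version of the chain rule used for subgradient methods in [7].

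**Lemma 3:** For almost every $\tau$,

$$\dot u=\Pi_u\sum_x\nu_\tau(x)\operatorname{sgn}(u\cdot x)\,x.\tag{7}$$

Consequently

$$|\dot u|\le\|\nu_\tau\|_1,\qquad u\cdot\dot u=F_{\nu_\tau}(u),\qquad\sum_x\nu_\tau(x)\frac{d}{d\tau}|u\cdot x|=|\dot u|^2.\tag{8}$$

**Proof:** The derivative of a Lipschitz function vanishes almost everywhere on its zero set. So for almost every $\tau$, both $u$ and $m$ are differentiable, and $u\cdot x=0$ implies $\dot u\cdot x=0$. Fix such a time. Then $\Pi_u\dot u=\dot u$.

If $u(\tau)\cdot x\ne0$, the sign attached to $x$ in Eqn. 2 is constant on a neighborhood of $\tau$ for all large $j$. The projection $\Pi_{u(\tau)}$ annihilates the terms belonging to all other $x$. Apply this projection to the updates, sum them, pass to the limit and differentiate. This gives Eqn. 7. Eqn. 8 follows using $\Pi_uu=u$ and $\Pi_u\dot u=\dot u$. ∎

**Proposition 1:** Fix any dataset and let $K\ge CN^3d^5\log^3d$. With probability at least $1-\delta$ over $w^0$, there is a $\theta_0>0$ such that for every $0<\theta\le\theta_0$ the rates $r_\infty$ of idealized herding store the data. Hence the run replays the data, and so does decoupled herding with $r_\infty$ from every initial condition.

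**Proof:** Assume E1 and E2. Put $\rho=\lambda/(8\sqrt N)$ and $v=\lambda/(2RN)$. Since $N\le2^D$, the assumption on $K$ gives $64\epsilon RN^{3/2}<\lambda^2$, that is,

$$4\epsilon/v<\rho.\tag{9}$$

It suffices to show that every sequence $\theta_j\to0$ has a subsequence along which $r_\infty$ stores the data. Pass to a subsequence with a limit path $w(\tau)$, to whose hidden blocks Lemma 3 applies. Its visible block satisfies $\dot b=\sum_x\nu_\tau(x)x$.

*Step 1: the path reaches a nearby zero.* By continuity, $\mu_\tau$ is supported on the maximizers of $S_{w(\tau)}$ for almost every $\tau$. Almost everywhere, the derivative of $\max S_{w(\tau)}$ equals that of $S_{w(\tau)}(x)$ for each maximizer $x$, by the fact about zero sets used above. Thus Eqn. 8 gives

$$\frac{d}{d\tau}\ell_0(w)=\sum_x\nu_\tau(x)\frac{d}{d\tau}S_w(x)=\|\dot w\|^2.\tag{10}$$

Suppose $\|w-w^0\|\le\rho$, and write $\nu=\nu_\tau$ and $e_k=u_k-u_k^0$. By Eqn. 8,

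$$|F_\nu(u_k^0)|\le|u_k\cdot\dot u_k|+\|\nu\|_1|e_k|\le R|\dot u_k|+2\|\nu\|_1|e_k|.$$

Taking root mean squares over $k$ and using Eqns. 4 and 6, we obtain

$$\lambda\|\nu\|_2\le R\|\dot w\|+2\rho\|\nu\|_1\le R\|\dot w\|+\tfrac12\lambda\|\nu\|_2.$$

If $\ell_0(w)<0$, some data point is not a maximizer. At that point $\nu$ equals $1/N$, and so $\|\dot w\|\ge v$.

Until the path reaches a zero of $\ell_0$ or distance $\rho$ from $w^0$, the derivative in Eqn. 10 is therefore at least $v\|\dot w\|\ge v^2$. By Eqn. 5, $\ell_0(w^0)\ge-4\epsilon$. This part of the path thus has finite duration and length at most $4\epsilon/v$. By Eqn. 9 it ends at a point $w^*$ with

$$\ell_0(w^*)=0,\qquad\|w^*-w^0\|<\rho.$$

*Step 2: the zero traps the discrete dynamics.* There are finitely many states. Hence for some $a>0$, whenever $\|w^{t-1}-w^*\|\le a$, the state $s_t$ and the hidden states imputed for the data are also optimal at $w^*$. At such an iteration,

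$$\langle w^*,\bar g_t\rangle=\mathbb E_pS_{w^*}=\max S_{w^*}=\langle w^*,g(s_t)\rangle.\tag{11}$$

It follows that $\langle w^{t-1}-w^*,\bar g_t-g(s_t)\rangle\le0$. So the cycling theorem applies with the origin moved to $w^*$. Its constant $M$ depends only on the finite set of possible vectors $\bar g_t-g(s_t)$. For large $j$ the run comes within $a/2$ of $w^*$, and $\theta_jM\le a/2$. By induction it then stays within distance $a$ forever.

*Step 3: the rates store the data.* Let $r$ be the limiting rates of such a run, and let $r^{(k)}$ be the block belonging to unit $k$. Step 2 gives

$$\langle w^*,r\rangle=\max_s\langle w^*,g(s)\rangle,\qquad u_k^*\cdot r^{(k)}=\mathbb E_p|u_k^*\cdot x|.$$

Let $\mathbb E_Qg=r$, let $\mu$ be the visible marginal of $Q$, and put $\nu=p-\mu$. By the first identity, $Q$ is supported on maximizing states. Hence $z_k\,u_k^*\cdot x=|u_k^*\cdot x|$ holds $Q$-almost surely. The second identity now says that $F_\nu(u_k^*)=0$ for every $k$. By Eqn. 6, the Lipschitz bound and Eqn. 4,

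$$\lambda\|\nu\|_2\le\rho\|\nu\|_1\le\tfrac14\lambda\|\nu\|_2.$$

Thus $\mu=p$. Lemma 1 gives the remaining claims. ∎

## 5 Polynomial Bounds for Tractable Herding

The preceding proof needs exact maximization and gives no useful bound on $\theta_0$. We now remove both restrictions at the price of a larger width. We track the cumulative discrepancy

$$m_t=\theta\sum_{i\le t}(p-\delta_{y_i}).$$

The first lemma shows that kernel herding on a finite dataset tolerates a persistent maximization error.

**Lemma 4:** Let $f_t=G_1m_t$ and $\gamma\ge\theta$. Suppose that $f_{t-1}(y_t)\ge\max_nf_{t-1}(x_n)-\gamma$ for all $t\le T$. Then $\|m_T\|_1\le L\gamma$, where $L=140N^2\kappa^{-3/2}\le CN^2d$.

**Proof:** Use the inner product defined by $G_1$, with norm $\|\cdot\|_G$. Point masses have norm one. Decompose $m_t=\alpha_t+\beta_t$, where $\alpha_t$ is the orthogonal projection onto the signed measures of total mass zero supported on the data. Put $\Gamma_t=\max_nf_t(x_n)-\mathbb E_pf_t$. By Lemma 2,

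$$\|\alpha_t\|_G^2=\sum_n\alpha_t(x_n)\big(f_t(x_n)-\max_if_t(x_i)\big)\le\kappa^{-1/2}\|\alpha_t\|_G\,N\Gamma_t.\tag{12}$$

Expanding the square in one update gives

$$\|m_t\|_G^2-\|m_{t-1}\|_G^2\le2\theta(\gamma-\Gamma_{t-1})+4\theta^2\le2\theta(3\gamma-\Gamma_{t-1}).\tag{13}$$

Let $A=5N\gamma/\sqrt\kappa$, and consider the potential

$$\Psi_t=\|\beta_t\|_G^2+\max(\|\alpha_t\|_G^2,A^2)=\|m_t\|_G^2+\big(A^2-\|\alpha_t\|_G^2\big)_+.$$

Suppose $y_t$ is a data point, so that $\beta$ is unchanged. If $\|\alpha_{t-1}\|_G\ge3N\gamma/\sqrt\kappa$, Eqns. 12 and 13 show that $\|\alpha\|_G$ does not increase. Otherwise $\|\alpha_t\|_G\le A$, because $\alpha$ moves by at most $2\theta$. In both cases $\Psi$ does not increase.

If $y_t$ is new, the second expression for $\Psi$ shows that it increases by at most $6\theta\gamma+4\theta A\le6\theta A$. With $X=\|m_T\|_1$, there are at most $X/\theta$ such iterations. By Eqn. 4 and Lemma 2,

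$$X^2\le\frac{4N}\kappa\Psi_T\le\frac{4N}\kappa(A^2+6AX).$$

Hence $X\le A$ or $X\le28NA/\kappa$, and either gives the claim. ∎

A bound on $m_t$ does not immediately bound the motion of a hidden unit, since changes of sign spoil the cancellation in Eqn. 2. Fix a unit and an interval of iterations. Say that a data point $x$ *switches* if $\operatorname{sgn}(u^t\cdot x)$ is not constant on the interval. The *rank* of the interval is the dimension of the span of the switching data points.

We will use an elementary fact: a matrix whose rows are at most five linearly independent points of $\mathcal X$ has least singular value at least $c/\sqrt d$. Indeed, it contains an invertible square submatrix using all its rows, with entries $\pm1/\sqrt d$, and there are only finitely many sign matrices of these sizes.

**Lemma 5:** Suppose $\theta\le\Lambda$ and $\|m_t\|_1\le\Lambda$ for all $t\le T$. There are numbers $2=B_0\le\dots\le B_4\le Cd^2$, depending only on $d$, such that for every unit, every $[t_1,t_2]\subseteq[0,T]$ and $0\le j\le4$:

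(i) If the rank is at most $j$, then $|u^{t_2}-u^{t_1}|\le B_j\Lambda$.

(ii) If the rank exceeds $j$, there are $j+1$ linearly independent switching points with $|u^{t_1}\cdot x|\le(B_j+2)\Lambda$. The same holds at $t_2$, possibly with different points.

**Proof:** Let $E$ be the span of the switching points. A data point that does not switch contributes $\pm(m_{t_2}-m_{t_1})(x)\,x$ to $u^{t_2}-u^{t_1}$. A new point $y$ contributes a vector of norm at most $|(m_{t_2}-m_{t_1})(y)|$. So the component of $u^{t_2}-u^{t_1}$ orthogonal to $E$ has norm at most $2\Lambda$. This proves (i) for $j=0$.

Assume (i) for $j$. To prove (ii), take the first $t'$ such that $[t_1,t']$ has rank exceeding $j$. Applying (i) up to time $t'-1$ and adding one step gives $|u^t-u^{t_1}|\le(B_j+2)\Lambda$ throughout $[t_1,t']$. Every point that switches there must therefore satisfy the bound in (ii). Arguing backward from $t_2$ gives the other half.

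Finally, suppose the rank is exactly $j+1\le4$. The points in (ii) form bases of $E$. By the singular value bound, the projections of $u^{t_1}$ and $u^{t_2}$ onto $E$ both have norm at most $C\sqrt d(B_j+2)\Lambda$. So (i) holds for $j+1$ with $B_{j+1}=2+2C\sqrt d(B_j+2)$. ∎

**Proposition 2:** Fix any dataset and let $K\ge CN^{10}d^{14}$. With probability at least $1-\delta$, the following hold for every $0<\theta\le\sqrt{d/K}$, every safe run and every $T\ge1$.

(a) The sample counts satisfy

$$\sum_{x\in\mathcal X}\big|\#\{t\le T:y_t=x\}-Tp(x)\big|\le CN^2d\,\frac{\sqrt{d/K}}{\theta}.$$

(b) The rates $r_T$ store the data.

In particular, for $\eta=\sigma/\sqrt K$ the whole run contains at most $CN^2d$ new samples. Its empirical distribution is within $CN^2d/T$ of $p$ in total variation.

**Proof:** Put $\Lambda=8L\epsilon\le CN^2d^{3/2}K^{-1/2}$. Besides E1 and E2 we require two further events.

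**E3.** For every $x\in\mathcal X$, at most a fraction $5\Lambda$ of the units have $|u_k^0\cdot x|\le4\Lambda$.

**E4.** No unit has $|u_k^0\cdot x|\le(B_4+2)\Lambda$ at five linearly independent data points.

The expected fraction in E3 is at most $4\Lambda$, and $\Lambda\ge\epsilon$. So Hoeffding's inequality and a union bound make its failure probability at most $\delta/4$, for large enough $C_0$. For E4, the five Gaussian inner products have joint density at most $Cd^{5/2}$, by the singular value bound. Its failure probability is therefore at most

$$CKN^5d^{5/2}(d^2\Lambda)^5\le CN^{15}d^{20}K^{-3/2}\le\delta/4.$$

Assume all four events.

*Part (a).* We show by induction that $\|m_t\|_1\le\Lambda$, starting from $m_0=0$. Suppose this holds up to time $t$. By Lemma 5(ii) and E4, every unit has rank at most four on $[0,t]$. By Lemma 5(ii) and E3, at most a fraction $5N\Lambda$ have positive rank.

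Fix $x\in\mathcal X$. The linearization error of unit $k$ is

$$\Delta_k=|u_k^t\cdot x|-|u_k^0\cdot x|-\sum_ym_t(y)\operatorname{sgn}(u_k^0\cdot x)\operatorname{sgn}(u_k^0\cdot y)\,x\cdot y.$$

For every unit, Lemma 5(i) gives $|\Delta_k|\le(B_4+1)\Lambda$.

A unit of rank zero has stayed within $2\Lambda$ of its start. Its signs have changed only at new points, and only where $\chi_k(y):=\mathbf 1\{|u_k^0\cdot y|\le4\Lambda\}$ equals one. Such a point $y$ alters the displacement by at most $2|m_t(y)|$. A change of sign at $x$ itself costs at most twice the displacement. Thus

$$|\Delta_k|\le2\sum_y|m_t(y)|\chi_k(y)+4\Lambda\chi_k(x).$$

By E3 the right-hand side averages to at most $30\Lambda^2$. Combining the two kinds of units gives $\operatorname{avg}_k|\Delta_k|\le CNd^2\Lambda^2$.

Using also $|b^t-b^0|\le\Lambda$, E2 and Eqn. 5, we conclude that

$$\big|S_{w^t}(x)-\sqrt{2/\pi}-f_t(x)\big|\le2\epsilon+\Lambda/K+\epsilon\Lambda+CNd^2\Lambda^2\le4\epsilon.\tag{14}$$

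The last inequality holds because our choice of $K$ makes both $\Lambda$ and $Nd^2\Lambda^2/\epsilon\le CN^5d^{9/2}K^{-1/2}$ small.

Eqn. 14 holds at all times up to $t$. Together with Eqn. 3, it gives the hypothesis of Lemma 4 up to time $t+1$, with $\gamma=8\epsilon$. So $\|m_{t+1}\|_1\le\Lambda$, which completes the induction. Dividing by $\theta$ proves (a).

*Part (b).* Let $\mathbb E_Qg=r_T$, let $\mu$ be the visible marginal of $Q$, and put $\nu=p-\mu$ and $F_k=F_\nu(u_k^0)$. If unit $k$ has rank zero on $[0,T]$, its block of $r_T$ is exactly $\mathbb E_p\operatorname{sgn}(u_k^0\cdot x)x$. Hence

$$\mathbb E_p|u_k^0\cdot x|=\mathbb E_Q\,z_k\,u_k^0\cdot x\le\mathbb E_\mu|u_k^0\cdot x|,$$

so $F_k\le0$. Every unit has $|F_k|\le R\|\nu\|_1$, and E2 gives $|\operatorname{avg}_kF_k|\le\epsilon\|\nu\|_1$. From $|F_k|=2(F_k)_+-F_k$ we get

$$\operatorname{avg}_k|F_k|\le(10N\Lambda R+\epsilon)\|\nu\|_1.$$

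Eqns. 4 and 6 now yield

$$\lambda^2\|\nu\|_2^2\le\operatorname{avg}_kF_k^2\le44N^2R^2\Lambda\|\nu\|_2^2.$$

But $44N^2R^2\Lambda/\lambda^2\le CN^4d^{7/2}(d+\log K)K^{-1/2}<1$. Therefore $\nu=0$. ∎

## 6 Arbitrary Stepsizes

In both propositions the weights stay close to their initial values. One might hope that a large stepsize would make the samples settle on a smoothed version of the data. At infinite width this is impossible.

To define infinite-width herding, replace the average over $k$ by an expectation over one random initial vector $u^0$. The visible bias, which has coefficient $1/K$ in Eqn. 1, disappears. Every realization of $u^0$ follows Eqn. 2 with the same deterministic samples $y_t$, and the score is $S_t(x)=\mathbb E|u^t\cdot x|$.

**Proposition 3:** Let $u^0$ have full support in $\mathbb R^d$ and a finite second moment, and let $\theta>0$ be arbitrary. Suppose that $S_{t-1}(y_t)\ge\mathbb E_pS_{t-1}$ for all $t$. If $\frac1T\sum_{t\le T}\delta_{y_t}$ converges, its limit is $p$.

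**Proof:** Expanding the square in Eqn. 2 and using the hypothesis gives

$$\mathbb E|u^t|^2\le\mathbb E|u^0|^2+4\theta^2t.\tag{15}$$

Suppose the limit is $\mu\ne p$. Put $\nu=p-\mu$ and $F=F_\nu$. We show that a positive fraction of the units escape at linear speed.

For this fixed $\nu$, the right-hand side of Eqn. 7 takes finitely many values as $u$ varies. It is nonzero whenever $F(u)>0$, since its inner product with $u$ is $F(u)$. So its norm is at least some $v>0$ on that set. Put $a=\theta v^2/2$.

Under a standard normal distribution, $F$ has mean zero and, by Lemma 2, positive variance. It is therefore positive somewhere. By homogeneity there is an $e$ with $F(e)>a+4\theta$. Let $A=|e|+1+2\theta$, and call a unit *escaping at time $t$* if

$$F(u^t)\ge at\quad\text{and}\quad|u^t|\le At.$$

We claim that for some $t_0$, every unit escaping at a time $t\ge t_0$ is escaping at time $2t$. The norm condition is immediate. If the other condition fails, there are times $t_j\to\infty$ and units escaping at $t_j$ with $F(u^{2t_j})<2at_j$. The rescaled sequences $i\mapsto u^{t_j+i}/t_j$ have bounded starting points and obey Eqn. 2 with stepsize $\theta/t_j$.

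Take a limit path on $0\le\tau\le\theta$. Convergence of the frequencies gives $\nu_\tau=\nu$, so Lemma 3 gives $\frac d{d\tau}F(u)=|\dot u|^2$. Since $F(u(0))\ge a$, the function $F$ stays positive along the path and $|\dot u|\ge v$. Thus $F(u(\theta))\ge a+\theta v^2=3a$. This contradicts $F(u(\theta))\le2a$ and proves the claim.

In the first $t_0$ iterations a unit moves by at most $2\theta t_0$, and $F$ is 2-Lipschitz. So every unit with $u^0/t_0$ in a sufficiently small ball around $e$ is escaping at time $t_0$. These units have some probability $q>0$. At all times $t=2^it_0$ they satisfy $|u^t|\ge at/2$. Hence $\mathbb E|u^t|^2\ge qa^2t^2/4$, contradicting Eqn. 15. ∎

## 7 Width and Initialization

The width needed for storage must grow with the size of the dataset, however the rates are obtained.

**Proposition 4:** If $N\le2^{D/2}$ and $K+1\le ND/(8d^2)$, then at most a fraction $2^{-ND/4}$ of all $N$-point datasets are stored by some vector.

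**Proof:** Suppose $r$ stores the data. Let $w$ expose the smallest face of the convex hull of the features that contains $r$. Then $r$ is a mixture, with positive coefficients, of all states on that face. So the maximizers of $S_w$ are exactly the data points.

We count the possible sets of maximizers. By Sauer's lemma, each hidden unit realizes at most $(2^D+1)^d\le2^{d^2}$ sign patterns on $\mathcal X$. Once the patterns $z(x)$ are fixed, a set of maximizers is specified by a face of the convex hull of the $2^D$ points $g(x,z(x))$. These points have a constant coordinate, so a face is determined by at most $(K+1)d$ of them. In total there are at most

$$2^{Kd^2+D(K+1)d}\le2^{2(K+1)d^2}\le2^{ND/4}$$

sets. The number of datasets is $\binom{2^D}N\ge2^{ND/2}$. ∎

Some assumption on the initialization is also necessary. Take data whose pixel means are zero, and any configuration $\xi$. Let $B$ consist of the last $D$ coordinates of $b^0+\sum_ku_k^0$, and require

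$$0<B_j\xi_j<(K+1)\theta/\sqrt d\quad\text{for every }j.$$

Choose the hidden biases large enough that all hidden units equal $+1$ in every state for two iterations. Idealized herding outputs $\xi$, then $-\xi$, and is back at $w^0$. Thus, at every width and stepsize, an open set of initial weights produces only $\pm\xi$, which need not be data points.

In [17, Section 8], the independence of the sample distribution from the stepsize and initialization rests on the conjecture that the attractor is unique. This example and Proposition 1 show that the conjecture fails for the RBM, and that even the visible sample distribution depends on the initial weights.

## 8 Discussion

The rates consist only of first and second moments, and they were introduced as a summary that could replace the data. In the regimes of Propositions 1 and 2 they are a lossless encoding of the training set, and decoupled herding decodes it. Releasing such rates therefore discloses the data in an information-theoretic sense. The decoder uses exact maximization, and we have not bounded its running time.

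Our widths are far above those used in the experiments of [17]. Moreover, the absence of overfitting reported there concerns classification by averaged energies, which can succeed even when the samples are memorized.

Two gaps remain. The width needed for storage lies between order $N/d$ and order $N^3d^5\log^3d$, and we do not expect the exponents in our upper bounds to be sharp. Also, Proposition 3 assumes that the frequencies converge and does not transfer to finite width. Whether a sufficiently wide finite machine replays its data at every fixed stepsize remains open.
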